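# Random Projections and Alignment: A Short Proof of the Error Bound for Averaged Linear Discriminants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durrant and Kabán bounded the generalization error of an average of randomly projected Fisher discriminants, trained on fewer points than there are dimensions. Their argument estimates both ends of the spectrum of the averaged precision matrix. We give a short, elementary proof that follows the action of this matrix on one vector, the difference of the sample means. The Cauchy–Schwarz inequality reduces the problem to two scalar averages, which are controlled by chi-squared calculations. No estimate for the extreme singular values of a Gaussian matrix is needed. We recover the bound with its original constants, and show that its leading coefficient can be replaced by a larger one that does not depend on the dimension.

**Keywords:** Fisher Discriminant, Random Projections, Model Averaging, Generalization Bounds

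## 1. Introduction

A singular sample covariance matrix becomes invertible after a random projection to sufficiently few dimensions. Marzetta, Tucci and Simon [9] proposed estimating the precision matrix by mapping these small inverses back to the data space and averaging them. Durrant and Kabán [3, 4] observed that an average of randomly projected Fisher linear discriminants (FLD) uses exactly this estimate. Their main result, Theorem 3.2 of [4], is a finite-sample tail bound on the error of that classifier.

Later work has estimated how many projections are needed to approach the limiting average [5, 6], and has identified the average asymptotically with a ridge estimator [7, 10]. See [1] for a survey. We know of no proof of the finite-sample bound other than the original one.

That proof uses the Kantorovich inequality to pass to the condition number of the whitened precision estimate. It then needs a separate analysis on the range and the null space of the sample covariance, the inequalities of Poincaré and Weyl, and sharp tail bounds for both extreme singular values of a Gaussian matrix.

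A condition number controls all directions at once, whereas the classifier uses only one, and that direction is independent of the sample covariance. We therefore bound the angle through which the precision estimate turns a *fixed* vector. This removes all the ingredients just listed. In their place we use one least squares regression and one exchange of two columns of the projection matrix. The argument also avoids a step of [4] that needs further justification (Section 5.2).

The reduction from the error to this angle, and the treatment of the sample means, follow [4]. For a single Wishart matrix the law of the angle is classical, and in the complex case is due to Reed, Mallett and Brennan [11]. Our contribution is to carry such information through the average over projections.

Section 2 fixes notation, Section 3 states the results and Section 4 proves them. Sections 5 and 6 contain comments and extensions that the proof does not use.

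## 2. Preliminaries

The two classes have distributions $\mathcal N(\mu_y,\Sigma)$ on $\mathbb R^d$, $y\in\{0,1\}$, with $\Sigma$ positive definite. The training set consists of independent points, $N_y>1$ of them from class $y$, with $N=N_0+N_1<d$. An independent query $(x_q,y_q)$ comes from class $y$ with probability $\pi_y$. We write $\kappa(\cdot)$ for the condition number, $\preccurlyeq$ for the positive semi-definite order, $\Phi$ for the standard normal distribution function, and $[t]_+=\max(t,0)$. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

We use the basic sampling theorem for Gaussian data [8, Ch. 3]. The maximum likelihood estimates $\hat\mu_0,\hat\mu_1,\hat\Sigma$ are independent, $\hat\mu_y\sim\mathcal N(\mu_y,\Sigma/N_y)$, and we may write

$$N\hat\Sigma=\Sigma^{1/2}ZZ^T\Sigma^{1/2},$$

where $Z$ is a $d\times\rho$ standard Gaussian matrix and $\rho=N-2$. Almost surely $\hat\Sigma$ has rank $\rho$.

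Fix a positive integer $k<\rho-1$ and put $m:=\rho-k$. Let $R$ be a $k\times d$ standard Gaussian matrix, independent of the data. The converged ensemble is

$$\hat h_{ens}(x_q):=\mathbf 1\left\{(\hat\mu_1-\hat\mu_0)^T\hat S^{-1}\Big(x_q-\frac{\hat\mu_0+\hat\mu_1}{2}\Big)>0\right\},\qquad \hat S^{-1}:=\mathrm E_R\big[R^T(R\hat\Sigma R^T)^{-1}R\big].$$

To work in whitened coordinates, set

$$Q:=(R\Sigma R^T)^{-1/2}R\Sigma^{1/2},\qquad W:=(QZ)(QZ)^T.$$

Since $QQ^T=I_k$, for each fixed $R$ of rank $k$ the matrix $QZ$ is $k\times\rho$ standard Gaussian. Substitution gives

$$H:=\frac1N\,\Sigma^{1/2}\hat S^{-1}\Sigma^{1/2}=\mathrm E_R\big[Q^TW^{-1}Q\big].\tag{2.1}$$

This matrix is almost surely finite, because Lemma 4.2 below gives $\mathrm E_Z\mathrm{Tr}(W^{-1})=k\,\mathrm E[1/\chi^2_{m+1}]=k/(m-1)$. It is positive definite, because $Qu\ne0$ almost surely for each $u\neq0$.

## 3. Theory

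The first theorem says that $H$ is unlikely to turn a given vector too far. The second is the bound of Durrant and Kabán, with a strengthening.

**Theorem 3.1** (Alignment)**.** *Fix a non-zero $u\in\mathbb R^d$ and $\epsilon\geqslant\sqrt3$. With probability at least $1-2e^{-\epsilon^2/2}$ over $Z$,*

$$\frac{u^THu}{\|u\|\,\|Hu\|}\;\geqslant\;\gamma:=\frac5{16}\cdot\frac{[\sqrt m-\epsilon]_+^2}{\sqrt{\kappa(\Sigma)\,m\rho}}.$$

As in [4], define

$$g(a):=\frac{\sqrt a}{1+a},\qquad \bar\kappa(\epsilon):=\frac{(\sqrt\rho+\sqrt d+\epsilon)^2\,\big(1+\frac\rho k\kappa(\Sigma)\big)}{(\sqrt\rho-\sqrt k-\epsilon)^2}.\tag{3.1}$$

In [4] the quantity $\sqrt\rho-\sqrt k-\epsilon$ is a lower bound for a singular value, so it carries information only when positive. When it is not positive we read $\bar\kappa=\infty$ and $g(\bar\kappa)=0$. Section 5.1 shows that the bound would be false if (3.1) were instead used for all $\epsilon$.

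**Theorem 3.2** (Error of the converged ensemble)**.** *Let $\delta\in(0,1)$ and $\epsilon=\sqrt{2\log(5/\delta)}$. With probability at least $1-\delta$ over the training set,*

$$\Pr_{x_q,y_q}\big(\hat h_{ens}(x_q)\neq y_q\big)\leqslant\sum_{y=0}^1\pi_y\,\Phi\left(-g\big(\bar\kappa(\epsilon)\big)\,D+\sqrt{\frac d{N_y}}\Big(1+\sqrt{\frac2d\log\frac5\delta}\Big)\right),\tag{3.2}$$

*where*

$$D:=\left[\sqrt{\|\Sigma^{-1/2}(\mu_1-\mu_0)\|^2+\frac{dN}{N_0N_1}}-\sqrt{\frac{2N}{N_0N_1}\log\frac5\delta}\right]_+.$$

*Moreover, the statement remains true with $g(\bar\kappa(\epsilon))$ replaced by $\gamma/2$, and*

$$g\big(\bar\kappa(\epsilon)\big)\leqslant\frac{\gamma}{1+\sqrt{d/\rho}}\leqslant\frac\gamma2.\tag{3.3}$$

Inequality (3.2) is Theorem 3.2 of [4]. With the other parameters fixed, its coefficient $g(\bar\kappa)$ decays like $d^{-1/2}$, whereas $\gamma$ does not involve $d$.

## 4. Proofs

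### 4.1. Proof of Theorem 3.1

We need three elementary lemmas. The first is the usual Chernoff bound, which also underlies Lemma 4.4 of [4].

**Lemma 4.1** (Chi-squared tails)**.** *Suppose that a random variable $Y\geqslant0$ and a number $L>0$ satisfy*

$$\mathrm E\,e^{sY}\leqslant e^{sL/(1-2s)}\quad\text{for all }s<\tfrac12.\tag{4.1}$$

*Then for $\epsilon>0$ each of the events $\sqrt Y>\sqrt L+\epsilon$ and $\sqrt Y<\sqrt L-\epsilon$ has probability at most $e^{-\epsilon^2/2}$. If $X\sim\mathcal N(\theta,I_\nu)$, then (4.1) holds for $Y=\|X\|^2$ and $L=\nu+\|\theta\|^2$.*

*Proof.* Let $r=\sqrt L\pm\epsilon$. We may assume $r>0$, since otherwise the event is empty. Take $s=(r-\sqrt L)/(2r)$. Markov's inequality for $e^{sY}$ bounds the probability by $\exp(sL/(1-2s)-sr^2)=e^{-\epsilon^2/2}$. For the last claim, use $\mathrm E\,e^{s\|X\|^2}=(1-2s)^{-\nu/2}e^{s\|\theta\|^2/(1-2s)}$ and $(1-2s)^{-1}\leqslant e^{2s/(1-2s)}$. □

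The second rests on the classical regression formula for a column of an inverse Wishart matrix (cf. [8, 11]). For a scalar random variable, write $\|Y\|_p=(\mathrm E|Y|^p)^{1/p}$.

**Lemma 4.2** (One column of an inverse Wishart matrix)**.** *Let $W=GG^T$ with $G$ a $k\times\rho$ standard Gaussian matrix, and let $q$ be a fixed unit vector. Put $\xi=1/(q^TW^{-1}q)$ and $\eta=\|W^{-1}q\|^2$. Then $\xi\sim\chi^2_{m+1}$, and*

$$\|\eta\|_p\leqslant\frac{\rho}{(m+1-4p)^3}\qquad\text{for }1\leqslant p<\frac{m+1}4.$$

*Proof.* By rotation invariance take $q=e_1$. Let $x^T$ be the first row of $G$ and let $V$ consist of the other rows. Regress $x$ on these rows, with coefficients $\beta=(VV^T)^{-1}Vx$ and residual $r=x-V^T\beta$. (If $k=1$, then $\beta$ is empty and $r=x$.) We have $W\binom{1}{-\beta}=Gr=\|r\|^2e_1$, so

$$\xi=\|r\|^2,\qquad\eta=(1+\|\beta\|^2)/\xi^2.$$

Given $V$, the vectors $r$ and $\beta$ depend on orthogonal components of $x$, with $\|r\|^2\sim\chi^2_{m+1}$ and $\beta\sim\mathcal N(0,(VV^T)^{-1})$. Hence $\xi\sim\chi^2_{m+1}$, independently of $\beta$.

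Also, $\|\beta\|^2$ has the law of $z^T(VV^T)^{-1}z$ for an independent $z\sim\mathcal N(0,I_{k-1})$. The claim about $\xi$, applied to $V$ with $z$ held fixed, shows that this is a ratio $\chi^2_{k-1}/\chi^2_{m+2}$ of independent variables.

Now $\mathrm E(\chi^2_\nu)^s=2^s\Gamma(\nu/2+s)/\Gamma(\nu/2)$ for $s>-\nu/2$. Convexity of $\log\Gamma$ gives $t^s\leqslant\Gamma(t+s)/\Gamma(t)\leqslant(t+s-1)^s$ for $t>0$, $s\geqslant1$. So for $s\geqslant 1$ we have $\|\chi^2_\nu\|_s\leqslant\nu+2s-2$, and $\|1/\chi^2_\nu\|_s\leqslant1/(\nu-2s)$ if $\nu>2s$. By independence and the triangle inequality,

$$\|\eta\|_p\leqslant\frac1{(m+1-4p)^2}\left(1+\frac{k+2p-3}{m+2-2p}\right)=\frac{\rho-1}{(m+1-4p)^2(m+2-2p)},$$

which implies the claim. □

The third lemma does not involve the training data. It concerns the mean projector $P:=\mathrm E_R[Q^TQ]$, which is also studied in randomized linear algebra [2]. The sign change in the proof comes from [9], and the exchange of two coordinates is the standard device for proving Schur concavity.

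**Lemma 4.3** (Conditioning of the mean projector)**.** $\kappa(P)\leqslant\kappa(\Sigma)$.

*Proof.* By rotation invariance of $R$ take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Let $r_1,\dots,r_d$ be the columns of $R$, and let $A=R\Sigma R^T=\sum_l\lambda_lr_lr_l^T$. Then $P_{ij}=\sqrt{\lambda_i\lambda_j}\,\mathrm E[r_i^TA^{-1}r_j]$, with bounded integrands since $Q^TQ$ is a projector. Changing the sign of $r_i$ shows that $P$ is diagonal. Write $P_{ii}=\lambda_ih_i$, where $h_i=\mathrm E[r_i^TA^{-1}r_i]>0$.

Fix $i\neq j$, and form $B$ from $A$ by exchanging $\lambda_i$ and $\lambda_j$. Since the columns are exchangeable,

$$\mathrm E[r_j^TB^{-1}r_j]=h_i,\qquad\mathrm E[r_i^TB^{-1}r_i]=h_j.$$

From $A\preccurlyeq\kappa(\Sigma)B$ we get $B^{-1}\preccurlyeq\kappa(\Sigma)A^{-1}$, and so $h_i\leqslant\kappa(\Sigma)h_j$. From $A-B=(\lambda_i-\lambda_j)(r_ir_i^T-r_jr_j^T)$ we get

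$$2(\lambda_i-\lambda_j)(h_i-h_j)=\mathrm E\,\mathrm{Tr}\big[(A-B)(A^{-1}-B^{-1})\big]\leqslant0,$$

because the trace is the sum of $2-t-1/t$ over the eigenvalues $t>0$ of $AB^{-1}$. Thus in $P_{ii}/P_{jj}=(\lambda_i/\lambda_j)(h_i/h_j)$ both factors are at most $\kappa(\Sigma)$, and one of them is at most $1$. □

We now prove the theorem. We may assume $\|u\|=1$. We may also assume $\epsilon<\sqrt m$, since otherwise $\gamma=0$.

*Reduction to two averages.* Let $w=u^TPu=\mathrm E_R\|Qu\|^2>0$, and define

$$\langle f\rangle:=\frac1w\,\mathrm E_R\big[\|Qu\|^2f\big].$$

This is an average over $R$ under a probability measure that does not depend on $Z$ and gives no weight to $Qu=0$. For each $R$ with $Qu\ne0$, take $\xi$ and $\eta$ as in Lemma 4.2, with $G=QZ$ and $q=Qu/\|Qu\|$. By (2.1) and Jensen's inequality,

$$u^THu=w\langle1/\xi\rangle\geqslant w/\langle\xi\rangle.$$

For every unit vector $v$, the Cauchy–Schwarz inequality and Lemma 4.3 give

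$$(v^THu)^2=\big(\mathrm E_R[(Qv)^TW^{-1}Qu]\big)^2\leqslant(v^TPv)\,w\langle\eta\rangle\leqslant\kappa(\Sigma)\,w^2\langle\eta\rangle.$$

Take $v=Hu/\|Hu\|$. The weight $w$ cancels, leaving

$$\frac{u^THu}{\|Hu\|}\geqslant\frac1{\langle\xi\rangle\sqrt{\kappa(\Sigma)\langle\eta\rangle}}.\tag{4.2}$$

*Bounding the two averages.* By Jensen's inequality and Tonelli's theorem, $\mathrm E_Ze^{s\langle\xi\rangle}\leqslant\langle\mathrm E_Ze^{s\xi}\rangle$. So $\langle\xi\rangle$ satisfies (4.1) with $L=m+1$. Except with probability at most $e^{-\epsilon^2/2}$,

$$\langle\xi\rangle\leqslant(\sqrt{m+1}+\epsilon)^2\leqslant(\sqrt m+\epsilon)^2+2\leqslant\tfrac76(\sqrt m+\epsilon)^2,$$

where the last two steps use $3\leqslant\epsilon^2<m$.

In the same way, $\mathrm E_Z\langle\eta\rangle^p\leqslant\langle\mathrm E_Z\eta^p\rangle$ for $p\geqslant 1$. Choose $p=(1+\epsilon^2)/4$, so that $p\geqslant1$ and $m+1-4p=m-\epsilon^2>0$. By Lemma 4.2 and Markov's inequality, except with probability at most $e^{-2p}\leqslant e^{-\epsilon^2/2}$,

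$$\langle\eta\rangle\leqslant\frac{e^2\rho}{(m-\epsilon^2)^3}.$$

When both bounds hold,

$$\langle\xi\rangle\sqrt{\langle\eta\rangle}\leqslant\frac{7e}6\cdot\frac{\sqrt{\rho(m-\epsilon^2)}}{(\sqrt m-\epsilon)^2}\leqslant\frac{16}5\cdot\frac{\sqrt{m\rho}}{(\sqrt m-\epsilon)^2}.$$

Substituting in (4.2) proves Theorem 3.1. □

### 4.2. Proof of Theorem 3.2

*The error for a given training set.* Put

$$u=\Sigma^{-1/2}(\hat\mu_1-\hat\mu_0),\qquad z_y=\Sigma^{-1/2}(\hat\mu_y-\mu_y),\qquad a=\frac{Hu}{\|Hu\|},$$

noting that $u\neq0$ almost surely. The ensemble predicts $1$ exactly when $a^T\Sigma^{-1/2}(x_q-\frac{\hat\mu_0+\hat\mu_1}2)>0$. Given the training set and $y_q=y$, this score is Gaussian with variance $1$ and mean $(y-\frac12)a^Tu-a^Tz_y$. The error is therefore at most

$$\sum_{y=0}^1\pi_y\,\Phi\big(-\tfrac12a^Tu+\|z_y\|\big).\tag{4.3}$$

*Drawing the training set.* We have $e^{-\epsilon^2/2}=\delta/5$ and $\epsilon^2>2\log5>3$. Also $z_y\sim\mathcal N(0,I_d/N_y)$ and $u\sim\mathcal N\big(\Sigma^{-1/2}(\mu_1-\mu_0),\frac N{N_0N_1}I_d\big)$. After rescaling, Lemma 4.1 shows that each of

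$$\|z_0\|\leqslant\frac{\sqrt d+\epsilon}{\sqrt{N_0}},\qquad\|z_1\|\leqslant\frac{\sqrt d+\epsilon}{\sqrt{N_1}},\qquad\|u\|\geqslant D$$

fails with probability at most $\delta/5$. Since $u$ is independent of $H$, Theorem 3.1 applies conditionally on $u$, so $a^Tu\geqslant\gamma\|u\|$ fails with probability at most $2\delta/5$. A union bound and (4.3) give (3.2) with the coefficient $\gamma/2$.

*Comparing the coefficients.* It remains to check (3.3). We may assume $b:=\sqrt\rho-\sqrt k-\epsilon>0$. As $m+k=\rho$, we have $\sqrt m+\sqrt k\leqslant\sqrt{2\rho}\leqslant\frac32\sqrt\rho$, and hence

$$c:=\sqrt m+\sqrt k-\sqrt\rho=\frac{2\sqrt{mk}}{\sqrt m+\sqrt k+\sqrt\rho}\geqslant\frac45\sqrt{\frac{mk}\rho}.$$

Thus $[\sqrt m-\epsilon]_+^2=(b+c)^2\geqslant4bc\geqslant\frac{16}5b\sqrt{mk/\rho}$, which says that $\gamma\geqslant b\sqrt k/(\rho\sqrt{\kappa(\Sigma)})$. Finally, since $d>\rho$,

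$$g(\bar\kappa)\leqslant\bar\kappa^{-1/2}\leqslant\frac{b\sqrt k}{(\sqrt\rho+\sqrt d)\sqrt{\rho\,\kappa(\Sigma)}}\leqslant\frac{\gamma}{1+\sqrt{d/\rho}}\leqslant\frac\gamma2.\qquad\square$$

## 5. Remarks

### 5.1. On very small $\delta$

Suppose that (3.2) held with the formula (3.1) also used for $\epsilon>\sqrt\rho-\sqrt k$. We derive a contradiction with $\Sigma=I_d$ and $k=1$.

Let $\mu_1-\mu_0=tv$ for a unit vector $v$, and put $C(v)=v^THv/\|Hv\|$. Hold the training noise fixed and let $t\to\infty$. The error in each class is $\Phi(-tC(v)/2+o(t))$, while its supposed bound is $\Phi(-t\,g(\bar\kappa)+O(1))$. Fatou's lemma gives $\Pr\{C(v)<2g(\bar\kappa)\}\leqslant\delta$. As $\delta\to0$ we have $\bar\kappa\to1+\rho$. Hence, almost surely, $C(v)\geqslant2g(1+\rho)$ on a countable dense set of unit vectors, and by continuity on all of them.

Now let $\ell_1\geqslant\dots\geqslant\ell_\rho$ be the non-zero eigenvalues of $\hat\Sigma$. In an ordered eigenbasis of $\hat\Sigma$, sign changes show that $\hat S^{-1}$ is diagonal. Its entries are $s_i=\mathrm E[r_i^2/\sum_{j\leqslant\rho}\ell_jr_j^2]$, with independent $r_j\sim\mathcal N(0,1)$. Since $s_1\leqslant1/\ell_1$, monotone convergence gives

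$$\frac{s_d}{s_1}\geqslant\mathrm E\left[\frac1{r_1^2+(\ell_2/\ell_1)\sum_{j=2}^\rho r_j^2}\right]\longrightarrow\infty\quad\text{as }\ell_2/\ell_1\to0.$$

The unit vector $v$ proportional to $\sqrt{s_d}\,e_1+\sqrt{s_1}\,e_d$ has $C(v)=2g(s_d/s_1)$. Since $Z$ has full support, $\ell_2/\ell_1$ lies below any given positive number with positive probability. So $C(v)<2g(1+\rho)$ for some $v$ with positive probability, which is the contradiction.

### 5.2. On the condition number

We use $\bar\kappa$ only as the explicit number (3.1). We neither use nor prove the intermediate assertion in Lemma 4.5 of [4] that it bounds $\kappa(H)$ with high probability.

The proof of that lemma takes a bound on $\lambda_{\min}(W)$, valid with high probability for each fixed $R$, and applies it inside $\mathrm E_R$. The exceptional set of training samples depends on $R$, so this step needs a further argument. In Section 4.1 the issue does not arise, because we average moment bounds first and pass to probabilities afterwards.

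### 5.3. On the regularization theorem

Theorem 3.1 of [4] states that, for a fixed positive semi-definite $\hat\Sigma$ of rank $\rho<d$ and for $k<\rho-1$,

$$\kappa(\hat S^{-1})\leqslant\frac\rho{\rho-k-1}\cdot\frac{\ell_1}{\ell_\rho},$$

where $\ell_1$ and $\ell_\rho$ are the extreme non-zero eigenvalues of $\hat\Sigma$. Our argument does not need this result, but it too has a short proof.

Let $\Pi$ be the orthogonal projector onto the range of $\hat\Sigma$. The map $F(M)=\mathrm E_R[R^T(RMR^T)^{-1}R]$ reverses order, and $\ell_\rho\Pi\preccurlyeq\hat\Sigma\preccurlyeq\ell_1\Pi$. Therefore

$$F(\Pi)/\ell_1\preccurlyeq\hat S^{-1}\preccurlyeq F(\Pi)/\ell_\rho.$$

In a basis with $\Pi=\mathrm{diag}(I_\rho,0)$, sign changes show that $F(\Pi)$ is diagonal, with entries $\mathrm E[r_i^T(\sum_{l\leqslant\rho}r_lr_l^T)^{-1}r_i]$, where the $r_i$ are the columns of $R$. The first $\rho$ entries are equal and sum to $k$. The others equal $k/(m-1)$, by independence and Lemma 4.2. So $\kappa(F(\Pi))=\rho/(m-1)$, as required.

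### 5.4. On other projections

The Gaussian law of $R$ matters only through Lemma 4.3. Theorem 3.1, and the error bound with coefficient $\gamma/2$, therefore hold for any distribution of rank $k$ matrices $R$ that is independent of the data and has $P$ invertible, with $\kappa(P)$ in place of $\kappa(\Sigma)$. This includes a finite ensemble, viewed as the uniform distribution on its projections.

It also includes the converged random subspace ensemble, for which [4] asks whether a similar guarantee holds. There $R$ selects $k$ distinct coordinates uniformly, so $RR^T=I_k$ and $\mathrm E[R^TR]=(k/d)I_d$. Consequently

$$\frac{k\,\Sigma}{d\,\lambda_{\max}(\Sigma)}\preccurlyeq P\preccurlyeq\frac{k\,\Sigma}{d\,\lambda_{\min}(\Sigma)},$$

and the bound holds with $\kappa(\Sigma)^2$ in place of $\kappa(\Sigma)$ in $\gamma$.

## 6. Discussion and Future Work

The error bound follows from the behaviour of a single projected discriminant in one direction, together with the conditioning of the mean projector. The spectrum of the singular sample covariance plays no part in the proof.

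We have not tried to optimize the constant $5/16$. We have also kept the estimate $|a^Tz_y|\leqslant\|z_y\|$ from [4], which produces the term of order $\sqrt{d/N_y}$ in (3.2). Treating that term in a single direction as well is a natural next step.
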